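# A note on distribution-free connectedness and contractibility of chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when a chance constraint with closed convex scenario sets defines a connected set for every distribution. The result covers all such constraints in finite dimension. In normed spaces it covers separable constraints $P(h(x)\ge g(\xi))\ge p$ with upper semicontinuous, quasiconcave $h_i$. The criterion depends on $p$ only through whether $p>1/2$. For separable constraints with arbitrary right-hand side, it says that the image of $h$ is upward directed, and nonempty feasible sets are then contractible. This weakens the hypotheses of a theorem of Henrion, strengthens its conclusion and supplies a converse. For continuous linear $h$ on the whole space and bounded right-hand sides, we identify all homotopy types that can occur.

## 1 Introduction

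A chance constraint requires a decision $x$ to satisfy a system of random inequalities with probability at least $p\in(0,1)$. Most structural results on the resulting feasible set concern convexity. They include Prékopa's theory of logconcave measures [9] and results on convexity for large $p$ (e.g. [3], [4], [7], [10]). These results rest on assumptions about the distribution, which is often only partly known.

Connectedness can be obtained without such assumptions. For
$$M=\{x\in X\mid P(h(x)\ge g(\xi))\ge p\},\tag{1}$$
where $h:X\to\mathbb R^m$ and inequalities are componentwise, Henrion [2] proved the following.

**Theorem 1 (Henrion)** *Let $X$ be a Banach space and let $h$ be continuous with strictly quasiconcave components. Suppose that, with $\mathbf 1=(1,\dots,1)$,*
$$\text{for every } t\in\mathbb R \text{ there is } x\in X \text{ with } h(x)\ge t\mathbf 1.\tag{2}$$
*Then $M$ is path connected.*

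We know of no stronger distribution-free result on connectedness. Theorem 1 needs the separable form (1), which excludes random coefficients. Its condition (2) is only sufficient, and it fails whenever some $h_i$ is bounded above.

This note improves Theorem 1 in three respects.

- Theorem 4 gives a necessary and sufficient condition for connectedness under all distributions. Its setting contains (1) and all finite-dimensional constraints with closed convex scenario sets, separable or not. Under this condition, any two feasible points are joined by at most three line segments.
- Theorem 5 shows that for (1), with upper semicontinuous quasiconcave $h_i$, connectedness for all right-hand sides forces every nonempty $M$ to be contractible. Under the hypotheses of Theorem 1, $M$ is even a retract of $X$.
- Theorem 6 describes what happens for continuous linear $h$ on the whole space when the condition fails. For bounded right-hand sides, the possible homotopy types are those of the compact subsets of $\mathbb R^r$, where $r$ is the codimension of the cone $\{h\ge0\}$.

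We take three ideas from [2]: passing to componentwise maxima, applying a selection theorem to the level sets of $h$, and using atoms to disconnect $M$.

We recall some concepts. A function $f$ on a convex set is quasiconcave if its upper level sets are convex. It is strictly quasiconcave if $f(y)>f(x)$ implies $f(\lambda y+(1-\lambda)x)>f(x)$ for $\lambda\in(0,1]$. Continuous strictly quasiconcave functions are quasiconcave [5]. A space is contractible if its identity is homotopic to a constant map. A set $M\subseteq X$ is a retract of $X$ if some continuous map $X\to M$ fixes $M$ pointwise. The empty set counts as connected. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum. The following result from [8] is needed only for the statement on retracts.

**Theorem 2 (Michael)** *Let $\Phi$ be a lower semicontinuous multifunction from a metric space $\Lambda$ to a Banach space, with nonempty closed convex values. Then every continuous selection of $\Phi$ on a closed subset of $\Lambda$ extends to a continuous selection on $\Lambda$.*

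## 2 Results

Let $X$ be a nonempty convex subset of a real normed space $E$, and let $Z$ be a measurable space of scenarios. Scenario $z$ imposes the constraint
$$C(z)=\{x\in X\mid h(x)\ge g(z),\ Lx\in B(z)\}.\tag{3}$$
We assume throughout that

- $h:X\to\mathbb R^m$ has upper semicontinuous, quasiconcave components, and $g:Z\to\mathbb R^m$ is measurable;
- $L:E\to\mathbb R^n$ is linear and continuous;
- each $B(z)\subseteq\mathbb R^n$ is closed and convex, and $\{z\mid u\in B(z)\}$ is measurable for each $u$.

Thus $C(z)$ is convex and closed in $X$. Let $S(x)=\{z\mid x\in C(z)\}$ be the set of scenarios satisfied by $x$. For a distribution $\mu$ on $Z$, the feasible set is
$$M=\{x\in X\mid \mu(S(x))\ge p\}.\tag{4}$$
For $n=0$ this is (1). For $m=0$ and $L=\mathrm{id}$ it includes every constraint $P(f(x,\xi)\ge0)\ge p$ on $\mathbb R^n$ whose components $f_i$ are upper semicontinuous and quasiconcave in $x$ and measurable in $\xi$.

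Convexity of the sets $C(z)$ gives
$$S(y)\supseteq S(x)\cap S(x')\qquad\text{for all } y\in[x,x'].\tag{5}$$
Put
$$K(x)=\{y\in X\mid S(y)\supseteq S(x)\}=X\cap\bigcap_{z\in S(x)}C(z).$$
This set is convex, closed in $X$ and contains $x$. If $x\in M$, then $K(x)\subseteq M$.

Call a pair $(x,x')\in X^2$ *augmentable* if for every $z\in S(x')$ there is $y\in X$ with $S(y)\supseteq S(x)\cup\{z\}$. In words, any single scenario of $x'$ can be gained without losing a scenario of $x$. Our constraint qualification is
$$(A_p)\qquad\begin{cases}\text{all pairs }(x,x')\text{ are augmentable,}&\text{if } p\le 1/2,\\ \text{all pairs with } S(x)\cap S(x')\ne\emptyset\text{ are augmentable,}&\text{if } p>1/2.\end{cases}$$

This condition adds only one scenario at a time, and single scenarios may have probability zero. The next lemma bridges the gap. It is related to the fractional Helly theorem [6] and to the scenario bound of Calafiore and Campi [1]. We give a proof because we need it without closedness or boundedness.

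**Lemma 3** *Let $(Z,\nu)$ be a probability space. Let $A$ and $B(z)$, $z\in Z$, be convex subsets of $\mathbb R^n$ such that $\{z\mid u\in B(z)\}$ is measurable for every $u$. If $A\cap B(z_1)\cap\dots\cap B(z_k)\neq\emptyset$ for all $k$ and all $z_1,\dots,z_k$, then*
$$\sup_{u\in A}\nu\{z\mid u\in B(z)\}=1 .$$

**Proof.** First let $A=\mathbb R^n$ and let all $B(z)$ be open. We use induction on $n$, for all probability spaces at once. The case $n=0$ is trivial. Let $\pi$ delete the last coordinate, and on $(Z^2,\nu\otimes\nu)$ consider the open convex sets
$$B'(z,z')=\pi(B(z)\cap B(z')).$$
Any finitely many of them intersect. They satisfy the measurability assumption, since $v\in B'(z,z')$ if and only if $(v,t)\in B(z)\cap B(z')$ for some rational $t$.

Let $\varepsilon\in(0,1)$. By induction there is $v\in\mathbb R^{n-1}$ such that the open intervals $I(z)=\{t\mid (v,t)\in B(z)\}$ satisfy
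$$(\nu\otimes\nu)\{I(z)\cap I(z')=\emptyset\}<\varepsilon^2.\tag{6}$$
Put $a(z)=\inf I(z)$ and $b(z)=\sup I(z)$, with $a=+\infty$ and $b=-\infty$ for an empty interval. These functions are measurable, and the sets
$$T_1=\{t\in\mathbb R\mid\nu(a\ge t)\ge\varepsilon\},\qquad T_2=\{t\in\mathbb R\mid\nu(b\le t)\ge\varepsilon\}$$
are closed. They are disjoint by (6), because $a(z)\ge t\ge b(z')$ implies $I(z)\cap I(z')=\emptyset$. Neither equals $\mathbb R$, since otherwise $\nu(I=\emptyset)\ge\varepsilon$, again contradicting (6). As $\mathbb R$ is connected, some $t$ lies outside $T_1\cup T_2$. Then $\nu\{(v,t)\in B(z)\}>1-2\varepsilon$, which completes the induction.

In the general case, choose a set $A_0$ of least dimension among all finite intersections $A\cap B(z_1)\cap\dots\cap B(z_k)$. Identify its affine hull with $\mathbb R^d$, and let $G(z)$ be the interior of $A_0\cap B(z)$ in $\mathbb R^d$. By minimality, every finite intersection of sets $A_0\cap B(z)$ has dimension $d$. Hence any finitely many $G(z)$ intersect. Moreover, $u\in G(z)$ if and only if $u$ is interior to a simplex with rational vertices in $A_0\cap B(z)$, which is a measurable condition on $z$. The first part applies to the sets $G(z)\subseteq A\cap B(z)$ and proves the claim. ∎

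**Theorem 4** *Fix $p\in(0,1)$. For the model (3), (4), the following are equivalent.*

1. *Condition $(A_p)$ holds.*
2. *For every distribution $\mu$, any two points of $M$ are joined in $M$ by a polygonal path of at most three segments.*
3. *For every distribution $\mu$, the set $M$ is connected.*
4. *For every countable mixture $\mu$ of point masses, the set $M$ is connected.*

**Proof.** The implications $2\Rightarrow3\Rightarrow4$ are clear.

$1\Rightarrow2$. Let $x^1,x^2\in M$, and put $D=S(x^1)\cup S(x^2)$ and $q=\mu(D)\ge p$. If $q=p$, then $\mu(S(x^1)\cap S(x^2))\ge 2p-q=p$, so $[x^1,x^2]\subseteq M$ by (5).

Now let $q>p$ and fix $j\in\{1,2\}$. We claim that
$$K(x^j)\cap C(z_1)\cap\dots\cap C(z_k)\ne\emptyset\qquad\text{for all } z_1,\dots,z_k\in D.\tag{7}$$
For $k=0$ the set contains $x^j$. Suppose that $y$ belongs to the intersection for $z_1,\dots,z_{k-1}$, and choose $l\in\{1,2\}$ with $z_k\in S(x^l)$. If $p>1/2$, then $S(y)$ meets $S(x^l)$, since both have measure at least $p$. So the pair $(y,x^l)$ is augmentable in either case of $(A_p)$. This proves (7) by induction.

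Put $\delta=(q-p)/(2m+2)$. For $i=1,\dots,m$ choose $z^i\in D$ with
$$\mu\{z\in D\mid g_i(z)>g_i(z^i)\}\le\delta.$$
If $g_i$ has a maximizer on $D$, we take it. Otherwise these sets decrease to the empty set along a monotone maximizing sequence, so a suitable $z^i$ again exists.

Let $K'=K(x^j)\cap C(z^1)\cap\dots\cap C(z^m)$. By (7), Lemma 3 applies to the convex set $A=L(K')$ and to $\mu$ conditioned on $D$. It yields $y^j\in K'$ with
$$\mu\{z\in D\mid Ly^j\notin B(z)\}\le\delta.$$
Since also $h_i(y^j)\ge g_i(z^i)$ for all $i$, we obtain
$$\mu(D\setminus S(y^j))\le(m+1)\delta=(q-p)/2 .$$
It follows that $\mu(S(y^1)\cap S(y^2))\ge p$, so $[y^1,y^2]\subseteq M$ by (5). Finally, $[x^j,y^j]\subseteq K(x^j)\subseteq M$. The required path has the vertices $x^1,y^1,y^2,x^2$.

$4\Rightarrow1$. Suppose that $(A_p)$ fails. Then there are $x,x'\in X$ and $z_0\in S(x')$ with $K(x)\cap C(z_0)=\emptyset$, where $S(x)\cap S(x')\ne\emptyset$ if $p>1/2$. The set $S(x)$ is nonempty, since otherwise $K(x)=X$ would contain $x'$.

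There is a sequence $z_1,z_2,\dots$ in $S(x)$, possibly with repetitions, such that
$$K(x)=\bigcap_{k\ge1}C(z_k).$$
Indeed, countably many scenarios suffice to approach the suprema of $g_1,\dots,g_m$ over $S(x)$. By the Lindelöf property, applied to the open sets $\mathbb R^n\setminus B(z)$, countably many also suffice to produce $\bigcap_{z\in S(x)}B(z)$. If $p>1/2$, we let the sequence start with some $z_1\in S(x)\cap S(x')$.

Choose $w_k>0$ with $\sum_k w_k=p$ and $w_1\ge2p-1$, which is possible as $p<1$. Put
$$\mu=(1-p)\delta_{z_0}+\sum_{k\ge1}w_k\delta_{z_k}.$$
A point outside $C(z_0)$ is feasible if and only if it lies in every $C(z_k)$, $k\geq 1$. Hence
$$M=K(x)\cup(M\cap C(z_0))$$
is a disjoint union of two relatively closed sets. The first contains $x$. The second contains $x'$, because $\mu(S(x'))\ge1-p\ge p$ if $p\le1/2$, and $\mu(S(x'))\ge1-p+w_1\ge p$ if $p>1/2$. So $M$ is disconnected. ∎

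Theorem 4 contains Theorem 1, because (2) provides a point $y$ with $h(y)\ge h(x)\vee h(x')$. In the separable case the conclusion can be strengthened. We write $\eta=g(\xi)$ and let $\eta$ range over all random vectors in $\mathbb R^m$.

**Theorem 5** *Let $X$ be a nonempty convex subset of a normed space, and let $h:X\to\mathbb R^m$ have upper semicontinuous, quasiconcave components. Fix $p\in(0,1)$ and put $M=\{x\in X\mid P(h(x)\ge\eta)\ge p\}$. The following are equivalent.*

1. *The image of $h$ is upward directed:*
$$\text{for all } x,x'\in X \text{ there is } y\in X \text{ with } h(y)\ge h(x)\vee h(x').\tag{8}$$
2. *For every $\eta$, the set $M$ is empty or contractible.*
3. *For every $\eta$ with at most three values, the set $M$ is connected.*

*Moreover, under the hypotheses of Theorem 1, $M$ is a retract of $X$ for every $\eta$.*

**Proof.** For $v\in\mathbb R^m$ let $\Gamma(v)=\{x\in X\mid h(x)\ge v\}$. This set is convex and closed in $X$, and $\Gamma(h(x))\subseteq M$ whenever $x\in M$.

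$1\Rightarrow2$. Fix $x^0\in M$ and let $x\in X$. For each $i$, put $y^i=x$ if $x$ maximizes $h_i$ on $X$. Otherwise choose $y^i$ with $h_i(y^i)>h_i(x)$. In both cases $h_i\le h_i(y^i)$ near $x$, in the second case by upper semicontinuity. Applying (8) repeatedly to $x^0,y^1,\dots,y^m$, we find a point $y_x$ and an open neighborhood $V_x$ of $x$ in $X$ such that
$$h(y_x)\ge h(x')\vee h(x^0)\qquad\text{for all } x'\in V_x .$$
Since $X$ is metrizable, there is a locally finite partition of unity $(\psi_\alpha)$ with $\operatorname{supp}\psi_\alpha\subseteq V_{x_\alpha}$. The map $\sigma(x)=\sum_\alpha\psi_\alpha(x)y_{x_\alpha}$ is continuous, and quasiconcavity gives
$$h(\sigma(x))\ge h(x)\vee h(x^0).$$
For $x\in M$, both $[x,\sigma(x)]$ and $[\sigma(x),x^0]$ therefore lie in $M$. Running through these two segments contracts $M$ to $x^0$.

$2\Rightarrow3$ is clear.

$3\Rightarrow1$. If (8) fails for $x,x'$, put $v=h(x)$ and $v'=h(x')$. Then $\Gamma(v)$ and $\Gamma(v')$ are nonempty and disjoint. For $p\le1/2$, give $v,v'$ the masses $p,1-p$. For $p>1/2$, give $v,v',v\wedge v'$ the masses $1-p,1-p,2p-1$. In both cases $M=\Gamma(v)\cup\Gamma(v')$ is disconnected.

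Now assume the hypotheses of Theorem 1. As in [2], $\Gamma$ has nonempty values and is lower semicontinuous. Indeed, given $v$, condition (2) provides $y$ with $h_i(y)>v_i$ for all $i$. For $x\in\Gamma(v)$ and $\lambda\in(0,1]$ we have $h_i(\lambda y+(1-\lambda)x)>v_i$. This follows from strict quasiconcavity if $h_i(x)=v_i$, and from quasiconcavity otherwise. Thus, for arbitrarily small $\lambda$, the point $\lambda y+(1-\lambda)x$ belongs to $\Gamma(v')$ for all $v'$ near $v$.

The set $U=\{v\mid P(v\ge\eta)\ge p\}$ is closed and satisfies $U+\mathbb R^m_+=U$. Hence
$$\tau(v)=\min\{t\ge0\mid v+t\mathbf 1\in U\},$$
which is finite as $p<1$, is $1$-Lipschitz for the maximum norm. The multifunction
$$\Phi(x)=\Gamma\big(h(x)+\tau(h(x))\mathbf 1\big)$$
is therefore lower semicontinuous, and its values are nonempty closed convex subsets of $M$. On the closed set $M=h^{-1}(U)$ the identity is a selection of $\Phi$. By Theorem 2 it extends to a continuous map $X\to M$. ∎

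The proof of contractibility uses only that $x\in M$ and $h(y)\ge h(x)$ imply $y\in M$. It therefore applies to any intersection of sets (1) with the same $h$. In particular, it covers distributionally robust versions of (1) with an arbitrary ambiguity set.

## 3 Connectedness of storage level constraints

We illustrate the results with the reservoir model of [2]. Let $0=t_0<\dots<t_s=T$. The random inflow in period $j$ is $\xi_j$, and $x\in L^\infty[0,T]$ is the extraction rate. The level at time $t_i$ is
$$l_i=l_0+\sum_{j\le i}\xi_j-h_i(x),\qquad h_i(x)=\int_0^{t_i}x(\tau)\,d\tau .$$
For unrestricted $x$, it is shown in [2] that $P(l_i\le\bar l\ \ \forall i)\ge p$ defines a connected set. We consider three variants outside the scope of Theorem 1.

*Restricted extraction.* Let $X$ be a convex set of rates which is closed under pointwise maxima. This allows sign conditions, capacity bounds and Lipschitz bounds on $x$. Condition (2) may fail, but (8) holds with $y=\max\{x,x'\}$. So the feasible set is empty or contractible for every inflow distribution.

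*Uncertain effect of extraction.* Let $(Lx)_j$ be the amount extracted in period $j$. Replace $h(x)$ by $\Theta Lx$, where the matrix $\Theta$ is part of the scenario. The constraint is then no longer separable. Let $e$ be the constant rate $1$. Assume that $X+\mathbb R_+e\subseteq X$ and that $\Theta Le$ has positive components in every scenario. The point $x+te$ with $t\geq 0$ keeps all scenarios of $x$, and it satisfies any given further scenario for large $t$. By Theorem 4, the feasible set is path connected for every joint distribution of $(\xi,\Theta)$ on such scenarios.

*Two-sided limits.* Let $X=L^\infty[0,T]$, let $\xi$ range over $\mathbb R^s$, and require $\bar l-\delta\le l_i\le\bar l$ for all $i$, where $\delta>0$. The scenarios confine $h(x)$ to arbitrary translates of $[0,\delta]^s$, so $K(x)=\{y\mid h(y)=h(x)\}$. A point $x'$ with $h(x')=h(x)+\delta\mathbf 1$ shares a scenario with $x$. But the scenario given by $h(x')+[0,\delta]^s$ is satisfied by no point of $K(x)$. Thus $(A_p)$ fails, and for every $p\in(0,1)$ some inflow distribution disconnects the feasible set.

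## 4 The linear case and limiting examples

For $h(x)=Ax$, positive linear independence of the rows of $A$ implies (2), see [2, Lemma 4]. The next theorem treats all continuous linear $h$.

**Theorem 6** *Let $X=E$, let $h:E\to\mathbb R^m$ be linear and continuous, and fix $p\in(0,1)$. Let $r$ be the codimension of the linear span of $N=\{x\mid h(x)\ge0\}$, and let $M$ be as in Theorem 5.*

1. *If $r=0$, then $M$ is empty or contractible for every $\eta$.*
2. *If $\eta$ is bounded, then $M$ is homotopy equivalent to a compact subset of $\mathbb R^r$.*
3. *If $r\ge1$, then for every nonempty compact $Y\subseteq\mathbb R^r$ there is an $\eta$ with a compactly supported $C^\infty$ density such that $M$ is homotopy equivalent to $Y$. If $E=\mathbb R^r$ and $N=\{0\}$, one can achieve $M=Y$.*

**Proof.** If $r=0$, write $x-x'=u-u'$ with $u,u'\in N$. Then $y=x+u'=x'+u$ verifies (8), which proves the first assertion.

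Let $I$ be the set of indices $i$ for which $h_i$ vanishes on $N$. By summing suitable elements of $N$, we find $d\in N$ with $h_i(d)>0$ for all $i\notin I$. If $h_I(x)=0$, then $x+td\in N$ for large $t$. Hence $\operatorname{span}N=\ker h_I$.

Let $W$ be a complement of this closed subspace, so that $\dim W=r$. Let $\pi:E\to W$ be the associated continuous projection, and put $H=h_I|_W$. If $Hw\ge0$, then $w+td\in N$ for large $t$, and so $w=0$. Consequently $H$ is injective and all polyhedra $\{w\mid Hw\ge v\}$ are compact. For $r\ge1$, they are empty when all components of $v$ are positive.

For bounded $\eta$, the set
$$Y_\eta=\{w\in W\mid P(Hw\ge\eta_I)\ge p\}$$
is compact and contains $\pi(M)$. Choose $t$ such that $h_i(w+td)\ge\sup\eta_i$ for all $w\in Y_\eta$ and $i\notin I$. Then $\sigma(w)=w+td$ maps $Y_\eta$ into $M$, and $\pi\sigma=\mathrm{id}$. For $x\in M$, every value of $\eta$ satisfied by $x$ is also satisfied by $\sigma\pi(x)$. So the segments $[x,\sigma\pi(x)]$ lie in $M$, and $M$ is homotopy equivalent to $Y_\eta$. This proves the second assertion. If $N=\{0\}$, then $M=Y_\eta$.

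For the third assertion, regard $Y$ as a subset of $W$. We construct the distribution of $\eta_I$ so that $Y_\eta=Y$. The remaining components can be taken independent of $\eta_I$, with any compactly supported smooth density.

Put $\ell=|I|$. Then $\ell>r$, since $Hw\geq 0$ has only the trivial solution. After renumbering, we use the first $r$ components of $Hw$ as coordinates $w_1,\dots,w_r$ on $W$. For a distribution $\nu$ on $\mathbb R^\ell$, write $\varphi_\nu(w)=\nu\{v\mid Hw\ge v\}$. We shall mix three distributions with compactly supported smooth densities.

Let $\nu_0$ be supported in $(0,\infty)^\ell$, so that $\varphi_{\nu_0}=0$.

Next, choose $\rho>0$ with $Hw\ge-\rho\mathbf 1$ on $Y$, and put $Q=\{w\mid Hw\ge-(\rho+1)\mathbf 1\}$. Let $\nu_1$ be supported in $[-\rho-1,-\rho]^\ell$. Then $\varphi_{\nu_1}=1$ on $Y$ and $\varphi_{\nu_1}=0$ outside $Q$.

The third distribution encodes $Y$. Every closed set is the zero set of a nonnegative smooth function. After a cutoff we obtain $\psi\in C_c^\infty(W)$ with $\psi\ge0$ and $Q\cap\psi^{-1}(0)=Y$. Choose $R>0$ such that $H(w-a)\ge-R\mathbf 1$ for all $w\in Q$ and $a\in\operatorname{supp}\psi$. Let $\zeta=(0,\zeta')\in\mathbb R^r\times\mathbb R^{\ell-r}$, where $\zeta'$ has a smooth density supported in $[-R-1,-R]^{\ell-r}$. The function $\kappa(u)=P(Hu\ge\zeta)$ vanishes outside a compact set $\Delta$, and
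$$\kappa(w-a)=\begin{cases}1,&a\le w,\\0,&\text{otherwise}\end{cases}\qquad(w\in Q,\ a\in\operatorname{supp}\psi).\tag{9}$$
Let $\chi\in C_c^\infty(W)$ be a probability density which equals a constant $c>0$ on $\operatorname{supp}\psi\cup(Q-\Delta)$. For small $\varepsilon>0$, the function
$$f=\chi-\varepsilon\,\partial_1\cdots\partial_r\psi$$
is again a probability density. Let $\alpha$ have density $f$ and be independent of $\zeta$, and let $\nu_2$ be the distribution of $H\alpha+\zeta$. It has a compactly supported smooth density, because $(\alpha,\zeta')\mapsto H\alpha+\zeta$ is a linear isomorphism. By (9),
$$\varphi_{\nu_2}(w)=\int f(a)\kappa(w-a)\,da=\theta-\varepsilon\psi(w)\qquad(w\in Q),$$
where $\theta=c\int\kappa$. Evaluation at a point of $Y$ shows that $\theta\in[0,1]$.

Finally, put $\beta=\frac12\min\{p,1-p\}$ and let $\eta_I$ have the distribution
$$\nu=(1-p-\beta+\beta\theta)\,\nu_0+(p-\beta\theta)\,\nu_1+\beta\,\nu_2 .$$
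The weights are positive and sum to one. Outside $Q$ we have $\varphi_\nu\le\beta<p$. On $Q$ we have $\varphi_\nu\le p-\beta\varepsilon\psi$, with equality on $Y$. Hence $Y_\eta=Y$. ∎

Thus linear constraints admit no intermediate behavior. Either all nonempty feasible sets are contractible, or at every level $p$ some smooth density produces a feasible set with the homotopy type of a Cantor set.

For random coefficients, condition $(A_p)$ also takes an explicit form.

**Corollary 7** *Let $\mathcal T$ be a nonempty set of $(\ell,n)$-matrices, and fix $p\in(0,1)$. The set $M=\{x\in\mathbb R^n\mid P(Tx\ge b)\ge p\}$ is connected for every distribution of $(T,b)$ on $\mathcal T\times\mathbb R^\ell$ if and only if some $d\in\mathbb R^n$ satisfies $\langle a,d\rangle>0$ for all nonzero rows $a$ of all $T\in\mathcal T$. In that case $M$ is always empty or contractible.*

**Proof.** Suppose that $M$ is always connected, so that $(A_p)$ holds. Put $N=\{y\mid Ty\ge0\ \ \forall T\in\mathcal T\}$, and note that $K(0)=N$. Let $a$ be a nonzero row of $T\in\mathcal T$. The points $0$ and $a$ share the scenario $(T,0\wedge Ta)$, so the pair $(0,a)$ is augmentable. Using the scenario $(T,Ta)\in S(a)$, we obtain $y\in N$ with $\langle a,y\rangle\ge\|a\|^2$. Thus $\langle a,\cdot\rangle$ is nonnegative and not identically zero on the convex cone $N$. It is therefore positive on the relative interior of $N$, and any $d$ in this relative interior will do.

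Conversely, let $d$ be as stated and let $M\ne\emptyset$. Let $D$ be the set of scenarios with $b_i\le0$ for every zero row $i$ of $T$. For each $x$, the sets $S(x+td)$ increase to $D$ as $t\to\infty$. Put $q=\mu(D)\ge p$. If $q=p$, then $M$ is convex by (5). If $q>p$, Carathéodory's theorem shows that
$$G=\operatorname{conv}\{x\mid\mu(D\setminus S(x))\le(q-p)/(n+1)\}$$
is contained in $M$. For every simplex $V$ there is $t\ge0$ with $V+td\subseteq G$, as one sees by considering its vertices. A partition of unity then yields a continuous function $\tau\ge0$ with $x+\tau(x)d\in G$ for all $x$. The segments $[x,x+\tau(x)d]$ deform $M$ within itself into the convex set $G$. So $M$ is contractible. ∎

We close with examples on the limits of Theorem 4. First, the two cases in $(A_p)$ differ. For $X=Z=\mathbb R$ and $C(z)=\{z\}$, the set $M$ has at most one point if $p>1/2$, but it can consist of two points if $p\le1/2$.

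**Example 1** *Finitely supported distributions do not suffice in Theorem 4.* In Corollary 7, let $\mathcal T$ consist of the single rows $(1,0)$ and $(t,1)$, $t\in\mathbb R$. Any finitely many of them lie in an open half-plane. So any finitely many scenario sets intersect, and $M$ is star-shaped for every finitely supported distribution. But no $d$ serves all rows, so for every $p$ some distribution disconnects $M$. In particular, positive linear independence of all possible rows does not ensure connectedness for random matrices.

**Example 2** *Three segments may be needed.* Let $X=[0,1]\times\mathbb R_+$ and $p=1/2$. For $k\ge1$, give mass $2^{-k-1}$ to each of the scenario sets
$$\{x\in X\mid x_2\ge kx_1\},\qquad\{x\in X\mid x_2\ge k(1-x_1)\}.$$
Increasing $x_2$ verifies $(A_p)$. Near $(0,0)$, the set $M$ coincides with $X\cap\{x_1=0\}$. Near $(1,0)$, it coincides with $X\cap\{x_1=1\}$. The first and last segments of a polygonal path between these points are therefore disjoint.

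**Example 3** *In the general model, $(A_p)$ does not imply contractibility.* Let $X=\{(u,v,t)\mid0\le v\le u\le1,\ t\ge0\}$ and $p=1/2$. For $k\ge1$, give mass $2^{-k-1}$ to each of the following subsets of $X$:
$$W_k=\{kv\le u\},\qquad C_k=\{kv=u,\ t\ge k(1-u)\}.$$
Each point of $X$ lies in only finitely many $C_k$. The point $(0,0,t)$ lies in all $W_k$ and in all $C_k$ with $k\le t$. So $(A_p)$ holds.

A point with $v>0$ and $k=\lfloor u/v\rfloor$ receives mass $\frac12-2^{-k-1}$ from the sets $W_j$, and it lies in no $C_j$ with $j\neq k$. Hence
$$M=(X\cap\{v=0\})\cup\bigcup_kC_k.$$
Consider a path in $M$ from $(1,1/k,0)$ to the origin. While $v>0$, the ratio $u/v$ is continuous and integer-valued, so the path stays in $C_k$. When $v$ first vanishes, we have $u=0$ and $t\ge k$. A contraction of $M$ to the origin would therefore be unbounded on the compact set $\{(1,v,0)\mid v=0,1,\frac12,\frac13,\dots\}\times[0,1]$, which is impossible.

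**Example 4** *The finite rank of $L$ cannot be dropped.* Let $E$ be the Banach space of pairs $(f_1,f_2)$ of real power series with absolutely summable coefficients, and let $X=\{f_1(0)+f_2(0)=1\}$. For $(i,t)\in Z=\{1,2\}\times[\frac14,\frac12]$, consider the closed convex sets
$$C(i,t)=\{(f_1,f_2)\in X\mid f_i(t)=0\}.$$
Multiplying both series by $s\mapsto1-s/t$ preserves $X$, keeps all zeros and adds the zero $t$. So all pairs are augmentable. However, a nonzero series has only finitely many zeros in $[\frac14,\frac12]$. For the uniform distribution and $p=1/2$, the set $M$ is thus the disjoint union of the nonempty closed sets $X\cap\{f_1=0\}$ and $X\cap\{f_2=0\}$.
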